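# A Node-Dependent Degree Correction That Recovers Every Cluster of Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model-free recovery theorems for spectral clustering assume a gap in the spectrum of the whole graph, and a negligible part of the graph can destroy that gap. This paper shows that a node-dependent degree correction creates the gap on every graph, and that it does so without damaging any cluster. The correction is learned from at most $4n$ eigenvectors. After rounding, every set that is close to an expander and has a small boundary is recovered, with an error of optimal order. Nothing is assumed about the rest of the graph, and the bound does not depend on the number of clusters, their sizes or the degrees. As a consequence, we obtain a constant-factor bicriteria approximation for editing a graph into a disjoint union of expanders. We also show that no correction read from neighborhoods of bounded radius can always create a gap.

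**Keywords:** spectral clustering; degree-corrected Laplacian; eigengap; expander; robustness

## 1. Introduction

Community detection looks for groups of nodes that are well connected inside and weakly connected to the outside. This is a property of a group and its boundary. Spectral clustering, however, uses the leading eigenvectors of the whole network, and these may be determined by parts that have nothing to do with the group.

Let $G$ be an undirected graph on a set $V$ of $n$ nodes, with a symmetric non-negative weight matrix $W=(w_{uv})$. Loops are allowed. The degrees $d_v=\sum_u w_{uv}$ are assumed positive, and $D=\operatorname{diag}(d_v)$. A *degree correction* is a non-negative diagonal matrix $\Pi=\operatorname{diag}(\pi_v)$. The corrected matrix is

$$L_\Pi=(D+\Pi)^{-1/2}W(D+\Pi)^{-1/2},$$

with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For $S\subseteq V$, write $\mu(S)=\sum_{v\in S}d_v$ for its volume and $w(\partial S)$ for the weight of the edges leaving it.

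The algorithm of Ng et al. [1] uses $\Pi=0$. Chaudhuri et al. [2] and Qin and Rohe [3] analyzed the constant correction $\Pi=\tau I$ in random models, and Zhang and Rohe [4] attributed the benefit of regularization to the suppression of small dangling sets. For deterministic graphs, Peng et al. [5] proved that $k$ clusters are recovered when $1-\lambda_{k+1}$ is large compared with their conductances. Their condition was weakened in [6,7], and Macgregor and Sun [8] made it independent of $k$ for almost balanced clusters. Liu, Li and Zhong [9] carried this type of analysis over to $\Pi=\tau I$; see also the later work [10]. The bound in [9] grows with $k$ and with the ratio of the largest to the smallest cluster volume. That paper closes by asking whether different nodes should receive different corrections, and it tests four rules based on the degrees of neighbors.

The hypotheses of [5–9] concern the whole graph, and one long path attached to it is enough to violate them. Higher-order Cheeger inequalities [11,12] need no gap, but they produce some sets of small conductance and do not identify a given cluster. The local algorithms of [13,14] do recover a single cluster in an arbitrary graph, provided its internal spectral gap exceeds its conductance by a factor of order $\log\mu(S)$. Peng [15] allows adversarial changes to a bounded-degree clusterable graph, with an error that grows with $k$ and with the square root of the fraction of changed edges. Semidefinite programming handles planted expanders of prescribed size [16].

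This paper answers the question of [9] and removes the assumption of a global gap. The correction is found by one rule: *as long as an eigenvalue lies where the gap should be, add the squared entries of its eigenvector to the correction.* Given any graph and any $\gamma\in(0,1]$, the resulting algorithm returns disjoint sets $A_1,\dots,A_k$ with the following property. Let $S$ be any set whose induced subgraph has spectral gap at least $\gamma$ after edges of total weight $\eta$ are changed. Then

$$\mu(A\triangle S)\le C\,\frac{w(\partial S)+\eta}{\gamma}\qquad\text{for some }A\in\{\emptyset,A_1,\dots,A_k\},\tag{1}$$

where $C$ is an absolute constant. The statement holds for all $S$ at once. The algorithm is not told the number of clusters, their sizes or $\eta$. Conversely, every set it returns is a cluster, at a scale that is a constant multiple of $\gamma$.

The closest idea in earlier work is the X-Laplacian of Zhang [17], a heuristic that adds squared eigenvector entries to the diagonal. Related penalties or deletions are analyzed in [18,19]. These methods select what to penalize by its localization, which cannot distinguish a small cluster from noise. Our rule selects by the eigenvalue alone. The main new step is the proof that this rule spends almost nothing on a cluster, however much it spends elsewhere. Our rounding replaces $k$-means by a procedure that splits and repairs sets. It draws on ideas of Oveis Gharan and Trevisan [20], Kun [21] and Kitaev [22], and on threshold dynamics [23].

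Section 2 gives the definitions and the algorithm. Section 3 proves the structure theorem and the main result. Section 4 treats the choice of $\gamma$, the applications and two lower bounds. Sections 5 and 6 contain the conclusions and open questions.

## 2. Preliminary

Let $1_S$ be the indicator of $S$, let $\pi(S)=\sum_{v\in S}\pi_v$, and put $N=I-D^{-1}W$. For $f:V\to\mathbb R$, define

$$\mathcal E(f)=\frac12\sum_{u,v}w_{uv}(f_u-f_v)^2=\sum_v d_vf_v(Nf)_v,$$

$$\operatorname{Var}_S(f)=\min_c\sum_{v\in S}d_v(f_v-c)^2=\frac1{2\mu(S)}\sum_{u,v\in S}d_ud_v(f_u-f_v)^2,$$

with $\operatorname{Var}_\emptyset=0$. We write $\mathcal E_S$ for the part of $\mathcal E$ coming from edges inside $S$. For vector-valued functions, these quantities are summed over the coordinates.

A graph $H$ with degrees $d^H_v$ and energy $\mathcal E_H$ is a *$\gamma$-expander* if $\mathcal E_H(f)\ge\gamma\min_c\sum_v d^H_v(f_v-c)^2$ for all $f$.

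The next definition measures, in units of volume, how far a set is from being a perfect cluster.

**Definition 1.** For $\gamma\in(0,1]$, the *defect* of $S$ is $\operatorname{def}_\gamma(S)=\operatorname{out}_\gamma(S)+\operatorname{in}_\gamma(S)$, where

$$\operatorname{out}_\gamma(S)=\min_{g:V\to\mathbb R}\Big\{\frac{\mathcal E(g)}\gamma+\sum_vd_v\big(g_v-1_S(v)\big)^2\Big\},\qquad
\operatorname{in}_\gamma(S)=\max_{h:V\to[-1,1]}\Big\{\operatorname{Var}_S(h)-\frac{\mathcal E(h)}\gamma\Big\}.$$

Both terms are non-negative. Taking $g=1_S$ gives $\operatorname{out}_\gamma(S)\le w(\partial S)/\gamma$. The second term tests the spectral gap of $S$ on bounded functions only, so a badly connected piece of $S$ costs only a constant times its volume. Section 4.2 bounds the defect under several standard hypotheses.

**Lemma 1.** *The minimizer $g$ in $\operatorname{out}_\gamma(S)$ satisfies $0\le g\le1$, $Ng=\gamma(1_S-g)$, and*

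$$\sum_{v\in S}d_v(1-g_v)=\sum_{v\notin S}d_vg_v=\operatorname{out}_\gamma(S).$$

**Proof.** Setting the gradient to zero gives $Ng=\gamma(1_S-g)$. Hence

$$g=\gamma\sum_{j\ge0}(1+\gamma)^{-j-1}(D^{-1}W)^j1_S,$$

which lies in $[0,1]$. Moreover, $\mathcal E(g)/\gamma=\sum_vd_vg_v(1_S(v)-g_v)$, so the minimum equals $\sum_{v\in S}d_v(1-g_v)$. The two sums in the statement agree because $\sum_vd_v(Ng)_v=0$. □

**Lemma 2.** *If $x:V\to\mathbb R^T$ satisfies $\|x_v\|_2^2\le R$ for all $v$, then*

$$\operatorname{Var}_S(x)\le\frac5{2\gamma}\mathcal E(x)+5R\operatorname{in}_\gamma(S).$$

**Proof.** By scaling, assume $R=1$. We use the random features of [24]. Let $h_v=\cos(\xi\cdot x_v+\omega)$, where $\xi$ is a standard Gaussian vector and $\omega$ is an independent uniform angle. With $s=\|x_u-x_v\|_2^2\le4$,

$$\mathbb E(h_u-h_v)^2=1-e^{-s/2}\in[s/5,\;s/2].$$

Now take expectations in $\operatorname{Var}_S(h)\le\mathcal E(h)/\gamma+\operatorname{in}_\gamma(S)$. □

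Throughout, $0<\varepsilon\le\varepsilon_0=10^{-16}$. The constants have not been optimized. Put

$$b=\varepsilon\gamma,\qquad\theta=\varepsilon^2\gamma,\qquad a=\varepsilon^3\gamma,\qquad\delta=10\sqrt\varepsilon\le10^{-7}.$$

**Algorithm 1** The RSC-gap algorithm

> **Input:** $W,\gamma,\varepsilon$.
>
> 1. Set $\Pi=0$. While $L_\Pi$ has an eigenvalue in $(1-b,1-a)$, do the following.
>    - Take a corresponding eigenvector $y$, and scale $f=(D+\Pi)^{-1/2}y$ so that $\max_vf_v^2=b$.
>    - Replace $\pi_v$ by $\pi_v+d_vf_v^2$ for every $v$.
> 2. Let $k$ be the number of eigenvalues of $L_\Pi$ that are at least $1-a$, and let
>    $$K=\theta\big((1+\theta)I-(D+\Pi)^{-1}W\big)^{-1}.$$
> 3. Starting from the empty family, apply Lemma 5 and then Lemma 4 below, $k$ times. This gives disjoint sets $A_1,\dots,A_k$.
> 4. While some $j$ and $v\in A_j$ have $(K1_{A_j})_v\le1/3$, remove $v$ from $A_j$. Afterwards, while some $j$ and $v\notin A_j$ have $(K1_{A_j})_v>2/3$, add $v$ to $A_j$.
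>
> **Output:** $\Pi$ and $A_1,\dots,A_k$.

Nodes outside these sets are left unassigned. In statements about running time, eigenvectors and solutions of semidefinite programs are treated as exact.

## 3. Analysis of the RSC-gap Algorithm

### 3.1. The Correction

Let $f_t$ be the vector used in the $t$-th update, and let $1-\sigma_t$ be its eigenvalue, so that $a<\sigma_t<b$. After $t$ updates the correction is $\pi^t_v=d_vp^t_v$, where $p^t=\sum_{s\le t}f_s^2$. The eigenvector equation $Wf_t=(1-\sigma_t)(D+\Pi^{t-1})f_t$ reads, entry by entry,

$$Nf_t=q^tf_t,\qquad q^t_v=\sigma_t-(1-\sigma_t)p_v^{t-1}.\tag{2}$$

The algorithm places no cap on the correction. A maximum principle provides one.

**Lemma 3.** *We have $p^T_v\le4b$ for all $T$ and $v$. Step 1 stops after at most $4n$ updates.*

**Proof.** For every $f$,

$$\big(N(f^2)\big)_v=2f_v(Nf)_v-\frac1{d_v}\sum_uw_{uv}(f_u-f_v)^2\le2f_v(Nf)_v.$$

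Let $T\ge1$, let $v$ maximize $p^T$, and put $z=p^T_v>0$. Then $(Np^T)_v\ge0$. Also,

$$\sum_{t\le T}2p_v^{t-1}f_t(v)^2=z^2-\sum_{t\le T}f_t(v)^4\ge z^2-bz.$$

By (2),

$$0\le(Np^T)_v\le2\sum_{t\le T}q_v^tf_t(v)^2\le2bz-(1-b)(z^2-bz).$$

Hence $z\le b+2b/(1-b)\le4b$. Each update increases $\sum_vp_v$ by at least $b$, so there are at most $4n$ updates. □

A large correction everywhere would also empty the window $(1-b,1-a)$, but it would erase the clusters. The next theorem excludes this for each cluster separately.

**Theorem 1.** *If $\operatorname{def}_\gamma(S)\le\varepsilon^6\mu(S)$, then the final correction satisfies $\pi(S)\le\gamma\operatorname{def}_\gamma(S)$.*

**Proof.** Assume $S\neq\emptyset$. Write $e=\operatorname{def}_\gamma(S)$, and let $g$ be as in Lemma 1, so that $\mathcal E(g)\le\gamma e$. We prove $\pi^T(S)\le\gamma e$ by induction on $T$. The case $T=0$ is trivial. Suppose the bound holds at all earlier times, and put

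$$x_v=(f_1(v),\dots,f_T(v)),\qquad M=\pi^T(S),\qquad Y=\operatorname{Var}_S(x).$$

By Lemma 3, $\|x_v\|_2^2=p_v^T\le4b$. Let $m_t=\mu(S)^{-1}\sum_{v\in S}d_vf_t(v)$. Then

$$M=\sum_{v\in S}d_v\|x_v\|_2^2=Y+\mu(S)\sum_{t\le T}m_t^2.\tag{3}$$

The first term will be small because the eigenvalues $\sigma_t$ lie below the internal gap of $S$. The second will be small because they lie above its rate of escape.

*The variance.* Expanding edge by edge gives the identity

$$\mathcal E(gf)=\sum_vd_vg_v^2f_v(Nf)_v+\frac12\sum_{u,v}w_{uv}(g_u-g_v)^2f_uf_v.$$

Sum it over $f=f_1,\dots,f_T$, and use $q^t\le b$, $x_u\cdot x_v\le4b$ and Lemma 1. We obtain

$$\mathcal E(gx)\le b\sum_vd_vg_v^2p_v^T+4b\,\mathcal E(g)\le b(M+4be)+4b\gamma e\le bM+8b\gamma e.$$

Lemma 2, with $R=4b$, gives $\operatorname{Var}_S(gx)\le\frac52\varepsilon M+40be$. Since $\sum_{v\in S}d_v(1-g_v)^2\|x_v\|_2^2\le4be$, it follows that

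$$Y\le2\operatorname{Var}_S(gx)+8be\le5\varepsilon M+88\varepsilon\gamma e.\tag{4}$$

*The means.* By (2), the symmetry of $DN$ and Lemma 1,

$$\sum_vd_vg_vq_v^tf_t(v)=\gamma\sum_vd_v\big(1_S(v)-g_v\big)f_t(v).$$

Therefore

$$r_t:=\sum_{v\in S}d_vq_v^tf_t(v)=\sum_vd_v\big(1_S(v)-g_v\big)(\gamma+q_v^t)f_t(v).$$

We have $|q^t_v|\le4b\le\gamma$ and $\sum_vd_v|1_S(v)-g_v|\le2e$. The Cauchy–Schwarz inequality gives

$$\sum_{t\le T}r_t^2\le4\gamma^2\cdot2e\sum_vd_v|1_S(v)-g_v|\,p_v^T\le64b\gamma^2e^2.\tag{5}$$

On the other hand, the definition of $q^t$ gives

$$r_t=\big[\sigma_t\mu(S)-(1-\sigma_t)\pi^{t-1}(S)\big]m_t-(1-\sigma_t)\sum_{v\in S}d_vp_v^{t-1}\big(f_t(v)-m_t\big).$$

By induction, $\pi^{t-1}(S)\le\gamma e\le a\mu(S)/2$, so the bracket is at least $a\mu(S)/2$. The square of the last sum is at most

$$\operatorname{Var}_S(f_t)\sum_{v\in S}d_v(p_v^{t-1})^2\le4b\gamma e\operatorname{Var}_S(f_t).$$

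Hence

$$\mu(S)m_t^2\le\frac{8r_t^2+32b\gamma e\operatorname{Var}_S(f_t)}{a^2\mu(S)}.$$

The hypothesis on $e$ says that $b\gamma e/(a^2\mu(S))\le\varepsilon$. Summing over $t$ and using (5), we find

$$\mu(S)\sum_{t\le T}m_t^2\le512\varepsilon\gamma e+32\varepsilon Y.\tag{6}$$

Finally, (3), (4) and (6) give

$$M\le2Y+512\varepsilon\gamma e\le10\varepsilon M+688\varepsilon\gamma e.$$

Thus $M\le\gamma e$, and the induction is complete. □

### 3.2. The Structure Theorem

From now on, $\Pi$ is the final correction. Put $\nu_v=d_v+\pi_v$, so that $d_v\le\nu_v\le2d_v$. In the rest of Section 3, inner products, norms and projections refer to $\langle f,g\rangle=\sum_v\nu_vf_vg_v$.

The operator $\mathcal L=I-(D+\Pi)^{-1}W$ is self-adjoint and similar to $I-L_\Pi$, and

$$\langle f,\mathcal Lf\rangle=\mathcal E(f)+\sum_v\pi_vf_v^2.$$

It has $k$ eigenvalues in $[0,a]$, and all the others are at least $b$. Let $P$ be the projection onto the first $k$ eigenvectors.

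The matrix $K$ equals $\theta(\theta I+\mathcal L)^{-1}$. Its eigenvalues lie in $[1-\varepsilon,1]$ on the range of $P$ and in $[0,\varepsilon]$ on its complement, so $\|K-P\|\le\varepsilon$. The Neumann series shows that $K$ has non-negative entries and row sums at most one.

Put $c_{uv}=\nu_uK_{uv}=c_{vu}\ge0$ and $c_v=\nu_v-\sum_uc_{uv}\ge0$. Define

$$\mathcal D(f)=\langle f,(I-K)f\rangle=\frac12\sum_{u,v}c_{uv}(f_u-f_v)^2+\sum_vc_vf_v^2,\qquad\ell(X)=\mathcal D(1_X).$$

Thus $\ell$ is the cut function of a weighted graph on $V$ together with one extra node, which is joined to $v$ with weight $c_v$. In particular, $\ell(X\cup X')$ and $\ell(X\setminus X')$ are at most $\ell(X)+\ell(X')$. Also $\ell(X)\le\nu(X)$. The computation in Lemma 1 shows that

$$\ell(X)=\min_g\big\{\langle g,\mathcal Lg\rangle/\theta+\|g-1_X\|^2\big\},\qquad\text{with minimizer }g=K1_X.\tag{7}$$

For $f\ge0$, the Cauchy–Schwarz inequality gives the usual sweep estimate

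$$\int_0^\infty\ell(\{f^2>s\})\,ds=\frac12\sum_{u,v}c_{uv}|f_u^2-f_v^2|+\sum_vc_vf_v^2\le\sqrt{2\mathcal D(f)}\,\|f\|.\tag{8}$$

Call a non-empty set $X$ *$\alpha$-tight* if $\ell(X)\le\alpha\nu(X)$. The following lemma restores tightness, so that losses do not accumulate over the $k$ rounds of Step 3.

**Lemma 4.** *If $B_1,\dots,B_r$ are disjoint and $\frac18$-tight, then there are $s_j\in[\frac12,\frac34]$ such that the sets $\{K1_{B_j}>s_j\}$ are disjoint and $\delta$-tight.*

**Proof.** Disjointness follows from $\sum_jK1_{B_j}\le1$. Fix $B=B_j$ and put $g=K1_B$. Since $\sum_{v\in B}\nu_v(1-g_v)=\ell(B)\le\nu(B)/8$, we have $\nu(\{g>3/4\})\ge\nu(B)/2$.

The eigenvalues of $K^2(I-K)$ are at most $\varepsilon$, so $\mathcal D(g)\le\varepsilon\nu(B)$. Also $\|g\|^2\le\nu(B)$. Restrict the integral in (8) to $[\frac14,\frac9{16}]$. Some level set $A$ in this range satisfies

$$\ell(A)\le\tfrac{16}5\sqrt{2\varepsilon}\,\nu(B)\le\tfrac{32}5\sqrt{2\varepsilon}\,\nu(A)\le\delta\nu(A).\qquad\square$$

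For disjoint non-empty sets $A_1,\dots,A_r$, let $A_0$ be the complement of their union, and let $Q$ be the projection onto the span of their indicators. For $X\subseteq V$, put $t_j=\nu(X\cap A_j)/\nu(A_j)$. Then

$$\Phi(X):=\|(I-Q)1_X\|^2=\nu(X\cap A_0)+\sum_{j=1}^r\nu(A_j)\,t_j(1-t_j).\tag{9}$$

**Lemma 5.** *Given $r<k$ disjoint $\delta$-tight sets $A_1,\dots,A_r$, one can find $r+1$ disjoint $\frac18$-tight sets in polynomial time.*

**Proof.** Choose a unit vector $f$ in the range of $P$ with $Qf=0$. Its positive and negative parts satisfy $\mathcal D(f_+)+\mathcal D(f_-)\le\mathcal D(f)\le\varepsilon$. Consider the level sets $X=\{f_\pm^2>s\}$, and let $\int$ denote integration over $s>0$ and summation over both signs. We claim that

$$\int\nu(X)=1,\qquad\int\ell(X)\le\sqrt{2\varepsilon},\qquad\int\Phi(X)\ge\frac12.$$

The first is immediate, and the second follows from (8). For the third, note that

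$$\nu(A_j)t_j(1-t_j)=\frac1{2\nu(A_j)}\sum_{u,v\in A_j}\nu_u\nu_v|1_X(u)-1_X(v)|,$$

$$\int|1_X(u)-1_X(v)|=\big|f_u|f_u|-f_v|f_v|\big|\ge\tfrac12(f_u-f_v)^2.$$

Since $f$ has mean zero on $A_j$, this set contributes at least $\frac12\sum_{v\in A_j}\nu_vf_v^2$. The set $A_0$ contributes $\sum_{v\in A_0}\nu_vf_v^2$. This proves the claim.

Consequently, some non-empty level set $X$ has $4\Phi(X)\ge\nu(X)+\ell(X)/\sqrt{2\varepsilon}$. As $\Phi(X)\le\nu(X)$, we get

$$\Phi(X)\ge\nu(X)/4,\qquad\ell(X)\le3\sqrt{2\varepsilon}\,\nu(X)\le\delta\nu(X).$$

Let $J=\{j\ge1:t_j>1/16\}$ and $X_0=X\setminus\bigcup_{j\in J}A_j$. Then $\sum_{j\in J}\ell(A_j)\le16\delta\nu(X)$.

*Case 1: $\nu(X_0)\ge\nu(X)/8$.* Take $X_0$ and the sets $A_j\setminus X_0$. We have $\ell(X_0)\le17\delta\nu(X)\le136\delta\nu(X_0)$. Each $A_j$ loses at most $1/16$ of its measure, so

$$\ell(A_j\setminus X_0)\le\Big(\delta+\frac1{16}\Big)\nu(A_j)\le\frac{16\delta+1}{15}\,\nu(A_j\setminus X_0).$$

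All these sets are $\frac18$-tight.

*Case 2: $\nu(X_0)<\nu(X)/8$.* By (9), $\sum_{j\in J}\nu(A_j)\min(t_j,1-t_j)\ge\nu(X)/8$. Since $\ell$ is a cut function,

$$\sum_{j\in J}\big[\ell(A_j\cap X)+\ell(A_j\setminus X)\big]\le\sum_{j\in J}\ell(A_j)+2\ell(X)\le18\delta\nu(X).$$

Hence, for some $j\in J$, both $A_j\cap X$ and $A_j\setminus X$ are non-empty and $144\delta$-tight. Replace $A_j$ by these two sets. □

**Theorem 2** (Structure Theorem). *Algorithm 1 returns exactly $k$ disjoint $2\delta$-tight sets. They satisfy*

$$K1_{A_j}>\tfrac13\ \text{ on }A_j,\qquad K1_{A_j}\le\tfrac23\ \text{ outside }A_j,\tag{10}$$

*and the projection $Q$ onto the span of their indicators satisfies $\|P-Q\|\le\sqrt{5\delta}$.*

**Proof.** By Lemmas 4 and 5, Step 3 gives $k$ disjoint $\delta$-tight sets.

Removing $v$ from a set $A$ changes $\ell(A)$ by at most $\nu_v(2(K1_A)_v-1)$, and adding $v$ changes it by at most $\nu_v(1-2(K1_A)_v)$. Thus each move in Step 4 decreases $\ell(A_j)$ by at least $\nu_v/3$. Each set therefore loses at most a fraction $3\delta$ of its measure and remains $2\delta$-tight.

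The first condition in (10) holds after the removals, and the additions preserve it. A node with $(K1_{A_j})_v>2/3$ cannot lie in another set, because $\sum_iK1_{A_i}\le1$. So the sets stay disjoint, and Step 4 ends after at most $2n$ moves with (10) satisfied.

Finally, for $f=\sum_j\alpha_j1_{A_j}$,

$$(1-\varepsilon)\|(I-P)f\|^2\le\mathcal D(f)\le2\sum_j\alpha_j^2\ell(A_j)\le4\delta\|f\|^2.$$

Thus $\|(I-P)Q\|\le\sqrt{5\delta}$. Since $P$ and $Q$ have the same rank, $\|P-Q\|=\|(I-P)Q\|$. □

### 3.3. The Main Result

**Theorem 3** (Main result). *Let $G$ be any graph, $\gamma\in(0,1]$ and $\varepsilon\in(0,\varepsilon_0]$. Algorithm 1 runs in polynomial time, and its output has the following properties.*

1. *The correction satisfies $0\le\pi_v\le4\varepsilon\gamma d_v$. Exactly $k$ eigenvalues of $L_\Pi$ are at least $1-\varepsilon^3\gamma$, and the others are at most $1-\varepsilon\gamma$.*
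2. *For every non-empty $S\subseteq V$ with $\operatorname{def}_\gamma(S)\le\varepsilon^6\mu(S)$, there is an index $j$ such that*
$$\mu(A_j\triangle S)\le25\,\varepsilon^{-2}\operatorname{def}_\gamma(S).$$
3. *Every returned set satisfies $\operatorname{def}_{\varepsilon^2\gamma}(A_j)\le500\sqrt\varepsilon\,\mu(A_j)$.*

**Proof.** The running time and Part 1 follow from Lemmas 3–5 and Theorem 2.

For Part 2, write $e=\operatorname{def}_\gamma(S)$. Insert the function $g$ of Lemma 1 into (7). By Theorem 1,

$$\ell(S)\le\frac{\gamma e+\pi(S)+4be}\theta+2e\le3\varepsilon^{-2}e\le3\varepsilon^4\nu(S).\tag{11}$$

Let $\operatorname{Var}^\nu_S$ denote the variance with weights $\nu_v$, so that $\operatorname{Var}_S\le\operatorname{Var}^\nu_S\le2\operatorname{Var}_S$. For any set $Z$, the function $K1_Z$ takes values in $[0,1]$, and (7) gives $\mathcal E(K1_Z)\le\theta\ell(Z)$. By the definition of $\operatorname{in}_\gamma(S)$,

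$$\operatorname{Var}_S^\nu(K1_Z)\le2\varepsilon^2\ell(Z)+2e.\tag{12}$$

Theorem 2 also gives $\|K-Q\|\le\varepsilon+\sqrt{5\delta}\le8\cdot10^{-4}$.

First, we find a set $A_j$ that roughly agrees with $S$. By (11),

$$\Phi(S)\le\ell(S)+\|K-Q\|\,\nu(S)\le10^{-3}\nu(S).$$

Let $J=\{j:\nu(S\cap A_j)>\nu(A_j)/2\}$ and $\bar S=\bigcup_{j\in J}A_j$. By (9),

$$\nu(S\triangle\bar S)\le2\Phi(S)\le0.002\,\nu(S).$$

Let $Z$ be a union of some of the sets $A_j$ with $j\in J$, and put $z=\nu(Z\cap S)/\nu(S)$. We have $\ell(Z)\le2\delta\nu(\bar S)\le4\delta\nu(S)$, and $\|1_Z-K1_Z\|^2\le\ell(Z)$ by (7). Using (12),

$$z(1-z)\nu(S)=\operatorname{Var}_S^\nu(1_Z)\le2\ell(Z)+4\varepsilon^2\ell(Z)+4e\le10^{-3}\nu(S).$$

So either $z\le0.002$ or $z\ge0.998$. When the sets $A_j$, $j\in J$, are added one at a time, $z$ goes from $0$ to at least $0.998$. A single set $A=A_j$ must make the jump. Therefore

$$\nu(S\setminus A)\le0.004\,\nu(S),\qquad\nu(A\setminus S)\le0.002\,\nu(S).\tag{13}$$

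Next, let $Z=A\setminus S$. Since $Z$ is disjoint from $S$, we have $\langle1_Z,K1_S\rangle\le\ell(S)$. By (10) and (13),

$$\frac{\nu(Z)}3\le\langle1_Z,K1_S\rangle+\langle1_Z,K1_Z\rangle\le\ell(S)+\Big(\frac{\nu(Z)}{\nu(A)}+\|K-Q\|\Big)\nu(Z)\le\ell(S)+0.01\,\nu(Z).$$

Hence $\nu(A\setminus S)\le4\ell(S)$.

Now let $Z=S\setminus A$ and $h=K1_Z$. The function $1-K1_S$ is non-negative, and its $\nu$-weighted sum over $S$ is $\ell(S)$. By (10),

$$\nu(Z)-\ell(S)\le\langle1_Z,K1_S\rangle\le\tfrac23\nu(Z)+\langle1_Z,h\rangle.$$

The $\nu$-mean of $h$ on $S$ is at most $\nu(Z)/\nu(S)\le0.004$. By the Cauchy–Schwarz inequality, the bound $\sqrt{xy}\le x/20+5y$ and (12),

$$\langle1_Z,h\rangle\le0.004\,\nu(Z)+\sqrt{\nu(Z)\operatorname{Var}_S^\nu(h)}\le0.055\,\nu(Z)+10e.$$

Hence $\nu(S\setminus A)\le4\ell(S)+40e$. Together with (11), this gives

$$\mu(A\triangle S)\le8\ell(S)+40e\le25\varepsilon^{-2}e.$$

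For Part 3, let $A=A_j$ and $g=K1_A$. By (7), $\operatorname{out}_\theta(A)\le\ell(A)\le2\delta\nu(A)$. Given $h:V\to[-1,1]$, put $u=gh$. Then $\|u\|^2\le\nu(A)$ and $\|1_Ah-u\|^2\le\ell(A)$. Moreover,

$$\|(I-P)u\|^2\le\frac{\langle u,\mathcal Lu\rangle}b\le\frac{2\mathcal E(h)+2\langle g,\mathcal Lg\rangle}b\le2\varepsilon\Big(\frac{\mathcal E(h)}\theta+\ell(A)\Big).$$

It follows that

$$\begin{aligned}\operatorname{Var}_A(h)\le\|(I-Q)(1_Ah)\|^2&\le3\|1_Ah-u\|^2+3\|(I-P)u\|^2+3\|P-Q\|^2\|u\|^2\\&\le\mathcal E(h)/\theta+22\delta\nu(A).\end{aligned}$$

Thus $\operatorname{def}_\theta(A)\le24\delta\nu(A)\le500\sqrt\varepsilon\,\mu(A)$. □

From now on, fix $\varepsilon=\varepsilon_0$, and let $C$ denote absolute constants. If $S$ fails the hypothesis of Part 2, then $\mu(S)\le\varepsilon^{-6}\operatorname{def}_\gamma(S)$. We obtain a statement with no hypothesis at all:

$$\min_{A\in\{\emptyset,A_1,\dots,A_k\}}\mu(A\triangle S)\le C\operatorname{def}_\gamma(S)\qquad\text{for every }S\subseteq V.\tag{14}$$

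## 4. Finding an Appropriate $\gamma$ and Applications

### 4.1. The Choice of $\gamma$

Definition 1 gives $\operatorname{def}_{\gamma'}(S)\le(\gamma/\gamma')\operatorname{def}_\gamma(S)$ for $\gamma'\le\gamma$. It is therefore enough to run the algorithm for $\gamma=1,\frac12,\dots,2^{-m}$ and collect the outputs. The combined list satisfies (14), with $2C$ in place of $C$, for all $\gamma\in[2^{-m},1]$ at once. In particular, each cluster may use its own value of $\gamma$.

### 4.2. Sets of Small Defect

Write $W_S$ for the restriction of $W$ to $S\times S$.

**Proposition 1.** *The following bounds hold.*

*(a) Let $H$ be a $\gamma$-expander on $S$, with weight matrix $W_H$, and let $\eta=\max_{y,z\in[-1,1]^S}|y^{\mathsf T}(W_S-W_H)z|$. Then*
$$\operatorname{def}_\gamma(S)\le6\big(w(\partial S)+\eta\big)/\gamma.$$

*(b) Let $\varphi\in(0,1]$ and $\beta\ge0$. Suppose that every $Z\subseteq S$ with $\beta\mu(S)\le\mu(Z)\le\mu(S)/2$ sends weight at least $\varphi\mu(Z)$ to $S\setminus Z$. Then*
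$$\operatorname{def}_{\varphi^2/2}(S)\le2w(\partial S)/\varphi^2+16\beta\mu(S).$$

*(c) Let $\Pi'$ be any correction, let $S_1,\dots,S_r$ be disjoint non-empty sets, and put*
$$\phi_i'=\frac{w(\partial S_i)+\pi'(S_i)}{\mu(S_i)+\pi'(S_i)}.$$
*If $1-\lambda_{r+1}(L_{\Pi'})\ge2\gamma$ and $\max_i\phi'_i\le\gamma/2$, then $\operatorname{def}_\gamma(S_i)\le10\phi_i'\mu(S_i)/\gamma$ for every $i$.*

**Proof.** In each case we use $\operatorname{out}_\gamma(S)\le w(\partial S)/\gamma$, and we fix $h:V\to[-1,1]$.

(a) Since $\mathcal E_S(h)=(h^2)^{\mathsf T}W_S1_S-h^{\mathsf T}W_Sh$, we have $\mathcal E_H(h)\le\mathcal E(h)+2\eta$. Also $\sum_{v\in S}|d_v-d_v^H|\le w(\partial S)+\eta$. Center $h$ at a constant in $[-1,1]$ that is optimal for the degrees of $H$. This gives

$$\operatorname{Var}_S(h)\le\frac{\mathcal E(h)+2\eta}\gamma+4\big(w(\partial S)+\eta\big).$$

(b) Subtract from $h$ a $\mu$-median of its values on $S$, and let $u$ be the positive or the negative part of the result. Then $0\le u\le2$. Put $U=\sum_{v\in S}d_vu_v^2$. Integrating over the level sets of $u^2$ in $S$ gives

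$$\varphi\big(U-4\beta\mu(S)\big)\le\sqrt{2\mathcal E_S(u)U}\le\varphi U/2+\mathcal E_S(u)/\varphi.$$

So $U\le2\mathcal E_S(u)/\varphi^2+8\beta\mu(S)$. Adding the two parts gives $\operatorname{Var}_S(h)\le2\mathcal E(h)/\varphi^2+16\beta\mu(S)$.

(c) Use the norm with weights $d_v+\pi'_v$ and the form $\mathcal E'(f)=\mathcal E(f)+\sum_v\pi'_vf_v^2$. On the span of $1_{S_1},\dots,1_{S_r}$, the Rayleigh quotient of $\mathcal E'$ is at most $2\max_i\phi_i'\le\gamma$.

Let $\bar h$ be the weighted mean of $h$ on $S_i$. Then $u=(h-\bar h)1_{S_i}$ is orthogonal to this span. If $u\ne0$ has Rayleigh quotient $R$, the Cauchy–Schwarz inequality bounds the quotient on the enlarged $(r+1)$-dimensional space by $\gamma+R$. The Courant–Fischer theorem forces $R\ge\gamma$. Hence

$$\gamma\operatorname{Var}_{S_i}(h)\le\mathcal E'(u)\le\mathcal E(h)+4\big(w(\partial S_i)+\pi'(S_i)\big).$$

Thus $\operatorname{def}_\gamma(S_i)\le5\phi_i'(\mu(S_i)+\pi'(S_i))/\gamma$. Finally, $\pi'(S_i)\le\mu(S_i)$ because $\phi_i'\le1/2$. □

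In Part (a), $\eta$ is at most twice the total weight of the changed edges, so (1) follows from (14). It can also be much smaller. If $S$ induces an Erdős–Rényi graph of average degree $d\ge1$, and $H$ is its expectation, then $\eta=O(|S|\sqrt d)$ with high probability [25]. The relative error is then $O(w(\partial S)/\mu(S)+d^{-1/2})$, in any host graph.

Part (c) shows that the learned correction matches, up to a constant, the gap-based guarantee of any other correction, even one chosen with knowledge of the clusters. For comparison, let $S_1,\dots,S_r$ be a partition with minimal average conductance $\bar\phi_r$. The main theorem of [9] bounds each relative error by $264\alpha r\Psi\,\mu_{\max}/\mu_{\min}$. Here $\alpha$ is the approximation ratio of $k$-means, $\mu_{\max}$ and $\mu_{\min}$ are the extreme cluster volumes, and

$$\Psi=\frac{1-(1-\bar\phi_r)\,d_{\min}/(d_{\max}+\tau)}{1-\lambda_{r+1}(L_{\tau I})}.$$

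Take $\Pi'=\tau I$ and $2\gamma=1-\lambda_{r+1}(L_{\tau I})$. Then $\sum_i\phi_i'\le2\gamma r\Psi$. Whenever $r\Psi\le1/4$, the *sum* of all $r$ relative errors of RSC-gap is therefore at most $Cr\Psi$, with no imbalance factor.

### 4.3. Editing a Graph into Expanders

Correlation clustering asks for the fewest changes that turn a graph into disjoint cliques, and it has constant-factor approximations [26]. For sparse graphs, expanders take the place of cliques. The standard analysis of recursive partitioning [27] loses a factor $\log n$. Theorem 3 avoids this loss.

For a graph $H$ on $V$, put $\operatorname{dist}(G,H)=\sum_{u,v}|w_{uv}-w^H_{uv}|$.

**Theorem 4.** *Let $H$ be any disjoint union of $\gamma$-expanders, with parts $S_1,\dots,S_r$ of arbitrary number and sizes, and let $\eta=\operatorname{dist}(G,H)$.*

1. *After padding both families with empty sets and renumbering, the output of Algorithm 1 satisfies $\sum_i\mu(A_i\triangle S_i)\le C\eta/\gamma$.*
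2. *From $G$ and $\gamma$ alone, one can compute in polynomial time a disjoint union $H'$ of weighted $(\gamma/5)$-expanders with $\operatorname{dist}(G,H')\le C\eta$.*

**Proof.** Proposition 1(a) gives $\sum_i\operatorname{def}_\gamma(S_i)\le6\eta/\gamma$. Match each part that satisfies the hypothesis of Theorem 3(2) with the set provided there. Such a part contains more than half of the volume of its partner, so no set is used twice. The remaining parts have total volume at most $C\eta/\gamma$. The unmatched sets $A_j$ avoid the intersections of the matched pairs, so their total volume is also at most $C\eta/\gamma$. This proves Part 1.

For Part 2, we improve the cuts in the spirit of [28]. For each $i$, a minimum-cut computation finds a set $B_i$ minimizing $w(\partial B)+\gamma\mu(B\triangle A_i)$. Comparing with $B=S_i$ gives

$$\sum_i\big[w(\partial B_i)+\gamma\mu(B_i\triangle A_i)\big]\le C\eta.$$

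Let $B_i'=B_i\setminus\bigcup_{j<i}B_j$, let $B_0'=V\setminus\bigcup_iB_i$, and put $S_0=\emptyset$. The sets $B_i'$ partition $V$. Every edge between two of them leaves some $B_i$, and $B_0'\subseteq\bigcup_i(S_i\setminus B_i)$. Hence

$$\sum_{i\ge0}\big[w(\partial B_i')+\gamma\mu(B_i'\setminus S_i)\big]\le C\eta.\tag{15}$$

Fix a non-empty $B=B_i'$ and write $S=S_i$. Let $x$ map $B$ into a Euclidean unit ball, and extend it by zero. By Lemma 2,

$$\gamma\operatorname{Var}_B(x)-\tfrac52\mathcal E_B(x)\le\tfrac52w(\partial B)+5\gamma\operatorname{def}_\gamma(S)+4\gamma\mu(B\setminus S).\tag{16}$$

Maximizing the left side is a strictly feasible semidefinite program in the Gram matrix of $x$. Its dual gives numbers $\kappa_v\ge0$, whose sum $\kappa(B)$ equals the maximum, such that

$$\gamma\operatorname{Var}_B(f)\le\tfrac52\mathcal E_B(f)+\sum_{v\in B}\kappa_vf_v^2\qquad\text{for all }f.$$

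Note that $\kappa(B)\le\gamma\mu(B)\le\mu(B)$.

Form $H'$ by deleting all edges between different parts and adding the weight $(\kappa_ud_v+\kappa_vd_u)/\mu(B)$ to each pair $u,v$ in a part $B$. By (15) and (16), $\operatorname{dist}(G,H')\le C\eta$.

The new degrees satisfy $d'_v\le2d_v+\kappa_v$. If $f$ has $\mu$-mean zero on $B$, the added edges have energy at least $\sum_v\kappa_vf_v^2$. Therefore

$$\gamma\sum_{v\in B}d_v'f_v^2\le5\mathcal E_B(f)+3\sum_{v\in B}\kappa_vf_v^2\le5\,\mathcal E_{H'[B]}(f).$$

So every part of $H'$ is a $(\gamma/5)$-expander. □

### 4.4. Two Lower Bounds

The order of the error in (1) cannot be improved. Take two nodes with loops, with $d_1=1$, $d_2=x<1$ and $w_{12}=\gamma x$. Both $S=\{1\}$ and $S'=\{1,2\}$ induce $\gamma$-expanders, and $w(\partial S)/\gamma=x$ while $w(\partial S')=0$. For any family of disjoint sets, the errors on $S$ and $S'$ add up to at least $x$.

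The correction also needs non-local information. Call a rule *$r$-local* if, within each graph, it gives equal corrections to nodes whose rooted balls of radius $r$ are isomorphic. Every choice of a constant $\tau$ is of this type. So are RSC-min, RSC-max, RSC-mean and RSC-mid from [9].

**Proposition 2.** *For every $r$ and $\zeta>0$, there is a connected $6$-regular graph with the following properties. Two disjoint sets of equal size, each with $\operatorname{def}_{1/4}(S_i)\le\zeta\mu(S_i)$, cover at least a fraction $1-\zeta$ of the nodes. Yet every $r$-local rule gives $\lambda_j-\lambda_{j+1}\le\zeta$ for all $j$.*

**Proof.** There are $6$-regular $\frac14$-expanders of arbitrarily large girth [29]. Fix one, $H_0$, of girth greater than $2r+1$, and orient it along an Euler tour. On $V(H_0)\times\mathbb Z_m$, join $(u,i)$ to $(v,i+1)$ for each arc $u\to v$. Let $Y$ be a component of this graph.

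The graph $Y$ covers $H_0$, so its girth exceeds $2r+1$. Each node at level $i$ has three neighbors at each of the levels $i\pm1$. Hence the random walk on $Y$ has all the eigenvalues of the random walk on the $m$-cycle.

Add two copies $S_1,S_2$ of a much larger expander of the same kind. Join each copy to $Y$ by replacing an edge $uv$ of the copy and an edge $u'v'$ of $Y$ with $uu'$ and $vv'$. This preserves the degrees and the bound on the girth. The result is connected, since graphs with even degrees have no bridges. Proposition 1(a) gives $\operatorname{def}_{1/4}(S_i)\le96$, so the first claim holds when the copies are large enough.

The replacements change $W$ by a matrix of rank at most eight. By interlacing, if $m$ is large, every subinterval of $[-1,1]$ of length $\zeta$ contains an eigenvalue of $W/6$. All balls of radius $r$ are the same tree. An $r$-local rule therefore gives $\Pi=\tau I$ and $L_\Pi=W/(6+\tau)$, and the second claim follows. □

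## 5. Conclusions

An eigengap can be produced by a node-dependent degree correction and need not be assumed. Penalizing the eigenvectors inside a fixed window empties it after at most $4n$ updates, and the correction placed on a cluster is controlled by the defect of that cluster alone. The corrected matrix then yields every cluster of the graph, with an error of optimal order and no dependence on the number or sizes of the clusters. The same result gives a constant-factor bicriteria approximation for editing a graph into expanders. Constant corrections, and corrections read from bounded neighborhoods, cannot always create a gap.

## 6. Discussion

These results are theoretical, and no numerical experiments are reported. The constants are absolute but far too large to guide practice. The weakest ratio between conductance and internal gap for which the method works remains to be found.

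The rounding uses diffusion and thresholds, and we have not analyzed row normalization followed by $k$-means for the learned correction. The algorithm also updates one eigenvector at a time. Lemma 3 and Theorem 1 hold for every order of these updates, which suggests that many could be performed together. Whether this leads to a nearly linear running time is open.
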